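# On the Complexity of Remote Estimation with Multiple Communication Channels and Affine Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sensor scheduling and remote estimation in the model of Gao, Akyol and Başar, with affine codes and with the number of noisy channels as part of the input. Fix a symmetric unimodal source density of finite variance that is twice continuously differentiable outside finitely many rational points. We prove a dichotomy for the problem without a side channel. An ε-optimal design can be found in time polynomial in the input size and log(1/ε) if the source is uniform, and this task is NP-hard for every other such source, including the Gaussian and the Laplace. With a side channel carrying the sign of the source, the task remains NP-hard for fixed log-concave densities arbitrarily close to the Laplace density. If the density is part of the input, both problems are strongly NP-hard, even for free channels and nearly uniform log-concave densities. For piecewise linear densities on $[-1,1]$, additive error ε is attainable in time $2^{O(1/\varepsilon)}$ times a polynomial, and the dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

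## I. Introduction

This paper asks how far the explicit solutions of remote estimation problems can be extended when the sensor chooses among channels of different qualities.

In [4], a sensor with a limited number of noiseless transmissions was considered, and the best thresholds were computed by dynamic programming. Symmetric thresholds were later shown to be globally optimal [5], [6]. In [1], and in its extended version [2], Gao, Akyol and Başar added a noisy channel with affine coding. Using a uniform source, they showed that the best symmetric policy can be improved by moving the whole noisy transmission region to one side of the origin. They judged the resulting problem difficult and introduced a side channel for the sign of the source. For this modified problem they proved that nested thresholds are optimal among symmetric policies, and they solved the Laplace case. Further threshold results appear in [3] and [7].

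We show that the asymmetry found in [1] is a source of computational hardness. With $K$ noisy channels, the designer must decide which channels serve positive observations and which serve negative ones. This decision can encode the partition of a list of integers. With affine codes, and with $K$ as part of the input, we prove the following.

1. Without the side channel, high-precision optimization is NP-hard for each fixed non-uniform density satisfying Assumption 1 below. It is polynomial for the uniform density (Theorem 1). Thus the source in the counterexample of [1] is the only tractable one in this class, unless P = NP.
2. With the side channel, one concave corner in a strictly decreasing part of the density suffices for NP-hardness (Theorem 2).
3. If the density is part of the input, even inverse-polynomial accuracy is NP-hard, with or without the side channel (Theorem 3). For piecewise linear densities on $[-1,1]$, every fixed additive accuracy is attainable in polynomial time (Proposition 1).

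We know of no earlier hardness result for this model. The classical results for team decisions [8] and for the generalized Lloyd–Max problem [9] encode the instance in a discrete probability distribution. In Theorems 1 and 2 the source is fixed, and only the channels vary.

The model is also a scalar quantization problem with index-dependent distortion, of the kind studied in [10], [11]. When all indices share one squared-error distortion, quantization of a finite scalar source is solvable in polynomial time [12]. The combinatorial ideas in our reductions come from machine scheduling: splitting jobs around a common due date [13], and using large jobs to enforce gaps [14]. Our task is to make these patterns arise in a problem where the regions have no prescribed lengths or positions.

## II. Problem Formulation

### A. System Model

A sensor observes an i.i.d. scalar source with density $p$. For each observation $X$ it selects an action $U\in\{0,1,\dots,K,*\}$, which the decoder learns. Action $0$ is silence, and action $*$ delivers $X$ over a perfect channel. Action $i\in\{1,\dots,K\}$ uses a power-constrained channel with independent zero-mean additive noise and signal-to-noise ratio (SNR) $\gamma_i>0$. The distortion is the squared error. Put $\rho_i=1/(1+\gamma_i)$ and $\rho_0=1$.

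**Assumption 1.** The density $p$ is even, nonincreasing on $(0,\infty)$, and of finite variance. It is $C^2$ outside a finite set of rational points.

### B. Communication Constraints

Under the *soft constraint*, action $i$ has a price $c_i\ge0$, with $c_0=0$. The perfect channel has price $c_*\in(0,\infty]$, where $c_*=\infty$ means that it is absent. Under the *hard constraint* there are no prices, and the channels may be used at most $N_1,\dots,N_K,N_*$ times over a horizon $T$.

### C. Decision Strategies

We use the codes of [1] on every noisy channel.

**Assumption 2.** In the *original problem*, the encoder of channel $i$ subtracts $\mathbb E[X\mid U=i]$ and scales the result to full power. The decoder applies the best affine estimator. In the *modified problem*, each noisy transmission is accompanied by the sign of $X$, and this code is applied separately for each sign. On silence, the estimate is $\mathbb E[X\mid U=0]$.

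We treat both problems through *labels* $\ell$ with domains $D_\ell$. In the original problem the labels are $0,\dots,K$, each with domain $\mathbb R$. In the modified problem each $i\ge1$ is replaced by labels $i+$ and $i-$, with domains $[0,\infty)$ and $(-\infty,0]$. Both inherit the parameters of channel $i$.

### D. Optimization Problems

The soft-constrained problem reduces to a single stage, as in [2, Theorem 1]. A scheduling policy $f$ partitions the line into regions $\mathcal T_*$ and $\mathcal T_\ell\subseteq D_\ell$. An affine code multiplies the conditional variance by $\rho_\ell$, so the cost is

$$J(f)=c_*\mathbb P(X\in\mathcal T_*)+\sum_\ell \mathbb P(X\in\mathcal T_\ell)\big[c_\ell+\rho_\ell\operatorname{Var}(X\mid X\in\mathcal T_\ell)\big].\tag{1}$$

For $K=1$ this is [2, (3) and (5)]. Let $J^*=\inf_fJ(f)$. Under the hard constraint, the objective is the expected total distortion.

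## III. Preliminaries

### A. Policies and Offsets

For a vector $b=(b_\ell)$ of *offsets*, define

$$L_b(x)=\min\Big\{c_*,\ \min_{\ell:\,x\in D_\ell}\big[c_\ell+\rho_\ell(x-b_\ell)^2\big]\Big\},\qquad J(b)=\mathbb E L_b(X).$$

A policy $f$ that selects a minimizing term satisfies $J(f)\le J(b)$. Conversely, the conditional means of the regions of any $f$ give offsets with $J(b)\le J(f)$. This is the usual Lloyd argument, and it shows that $J^*=\inf_bJ(b)$.

Symmetric policies correspond to $b=0$ in the original problem, so the best of them is immediate for every $K$. In the modified problem they correspond to $b_0=0$ and $b_{i-}=-b_{i+}$.

### B. Computational Tasks

The input consists of rational SNRs, rational prices and a rational $\varepsilon\in(0,1)$, written in binary. There are two tasks.

- The *value task* is to find $J^*$ within $\varepsilon$.
- The *design task* is to find rational offsets with $J(b)\le J^*+\varepsilon$.

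We call a problem *polynomial* if both tasks have polynomial-time algorithms. We call it *NP-hard* if a polynomial-time algorithm for either task would imply P = NP. For Gaussian, Laplace and rational piecewise linear densities, asking for thresholds instead of offsets is no easier, because the conditional means can be approximated from the thresholds.

### C. Partition Problems

We use two results from [14]. PARTITION asks whether positive integers with even sum $A$ have a subset with sum $A/2$. It is NP-complete. 3-PARTITION asks whether integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$ can be divided into $m$ groups with sum $B$. It is NP-complete even when the integers are written in unary.

## IV. The Problem with Soft Constraint

### A. Placements and Tilings

Fix radii $r_i\ge1$ with sum $s$. A *placement* is a vector $\xi$ of centers. It defines intervals and bumps

$$I_i=[\xi_i-r_i,\xi_i+r_i],\qquad \psi_i(t)=\Big(1-\frac{(t-\xi_i)^2}{r_i^2}\Big)_+,\qquad \int\psi_i=\frac{4r_i}3 .$$

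A placement is a *tiling* if the $I_i$ partition an interval of length $2s$, up to endpoints. We write $\xi^\circ$ for the tiling of $[0,2s]$ whose centers are in the same order as those of $\xi$, with ties broken by index.

**Lemma 1.** *Let $E_i\subseteq I_i\cap[0,\infty)$ be disjoint measurable sets, and let $u=2s-\sum_i|E_i|$. Then*

$$\sum_i\int_{I_i\setminus E_i}\psi_i\ \ge\ \frac{u^2}{4s}.\tag{2}$$

*If $u<1$, then $\xi_i\ge\xi_i^\circ-u$ for all $i$. If in addition all $E_i$ lie in $[0,2s]$, then $|\xi_i-\xi_i^\circ|\le u$.*

*Proof.* Put $u_i=|I_i\setminus E_i|$, so that $\sum_iu_i=u$. On $I_i$ we have $\psi_i(t)\ge\operatorname{dist}(t,\partial I_i)/r_i$. Hence the $i$th integral is at least $u_i^2/(4r_i)$, and Cauchy–Schwarz gives (2).

Suppose $u<1$. An inclusion $I_i\subseteq I_j$ with $i\ne j$ would give $u\ge2r_i\ge2$, so there is none. The right endpoints are therefore ordered in the same way as the centers. The set $E_i$ and its predecessors in this order lie in $[0,\xi_i+r_i]$, and their total measure is at least $\xi_i^\circ+r_i-u$. Thus $\xi_i\ge\xi_i^\circ-u$. Reflection about $s$ gives the last claim. ∎

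The next lemma shows that tilings are optimal up to second order under a slowly decreasing weight.

**Lemma 2.** *Let $w:[0,\infty)\to[0,1]$ be nonincreasing with $w(0)=1$. Suppose it is $\theta$-Lipschitz on $[0,2s]$, where $\theta\le1/(50s^3)$. Define*

$$W(\xi)=\int_0^\infty w\,\max_i\psi_i,\qquad H=\sup_\xi W(\xi).\tag{3}$$

*If $W(\xi)\ge H-1/(16s)$, then $W(\xi)\le W(\xi^\circ)+4\theta^2s^3$. In particular, the best tiling of $[0,2s]$ has value at least $H-4\theta^2s^3$.*

*Proof.* Every tiling of $[0,2s]$ has value at least $\frac{4s}3(1-2\theta s)\ge\frac{4s}3-\frac1{16s}$. Hence $W(\xi)\ge\frac{4s}3-\frac1{8s}$.

Let $E_i$ be the part of $I_i\cap[0,\infty)$ on which $\psi_i$ is largest, with ties broken by index. By (2), $W(\xi)\le\frac{4s}3-\frac{u^2}{4s}$, so $u<1$.

For $t\in E_i$, put $t'=t-\xi_i+\xi_i^\circ\in[0,2s]$. Lemma 1 gives $t\ge t'-u$, and therefore $w(t)\le w(t')+\theta u$. Multiply by $\psi_i(t)$, integrate over $E_i$, and sum over $i$. Since $w\ge1/2$ on $[0,2s]$, a second use of (2) yields

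$$W(\xi)\le W(\xi^\circ)-\frac{u^2}{8s}+\frac{4\theta us}{3}\le W(\xi^\circ)+\frac{32}9\theta^2s^3 .\qquad∎$$

**Lemma 3.** *Consider a tiling of an interval $D$. Let $g=\max_i\psi_i$, and define*

$$k(z)=\frac{\big(r_i^2-(z-\xi_i)^2\big)^2}{12r_i^2}\quad\text{for } z\in I_i .$$

*(a) If $\varphi$ is affine, then $\int_D\varphi g=\frac23\int_D\varphi$.*

*(b) If $\varphi(t)=(t-z)_+$ or $(z-t)_+$ with $z\in D$, then $\int_D\varphi g=\frac23\int_D\varphi-k(z)$.*

*(c) Suppose $z$, the radii and the centers are integers, and let $\Lambda$ be the largest radius. Then $k(z)=\Lambda^2/12$ if a tile of radius $\Lambda$ is centered at $z$. Otherwise $k(z)\le(\Lambda^2-1)/12$.*

*Proof.* On each tile, $k''=\frac23-g$, and both $k$ and $k'$ vanish at the endpoints. Integration by parts gives (a) and (b). Part (c) follows from $12k(z)\le r_i^2-(z-\xi_i)^2$. ∎

### B. Original Problem

We now choose channels so that the non-transmission region stays close to a prescribed interval $[-x_0,x_0]$, and the noisy channels compete for the space next to it. Given radii $r_i\ge1$ and a small $\delta>0$ with $\delta\max_ir_i<x_0$, set

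$$c_*=x_0^2,\qquad c_i=x_0^2-\delta^6,\qquad 1+\gamma_i=r_i^2/\delta^4 .\tag{4}$$

Use the weight $w(t)=p(x_0+\delta t)/p(x_0)$ in (3).

An offset vector $b$ determines a right and a left placement. In the original problem, label $i\ge1$ belongs to the right if $b_i>0$, and to the left otherwise. In the modified problem, $i+$ belongs to the right and $i-$ to the left. The centers are $\xi^\pm_\ell=(\pm b_\ell-x_0)/\delta$. Put

$$\Gamma(b)=W(\xi^+)+W(\xi^-),\qquad \Gamma^*=\sup_b\Gamma(b).$$

Let $H(S)$ be the supremum in (3) for the radii indexed by $S$, with $H(\emptyset)=0$. Then

$$\Gamma^*=\max_S\,[H(S)+H(S^c)]\ \ \text{(original)},\qquad \Gamma^*=2H(\{1,\dots,K\})\ \ \text{(modified)}.$$

**Lemma 4.** *Fix $0<y_0<y_1<y_2$. Suppose $p$ is not almost everywhere constant on $(0,y_0)$ and is bounded away from zero on $[y_1,y_2)$. Then, for $x_0\in[y_1,y_2)$ and all sufficiently small $\delta$, the instance (4) satisfies*

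$$J^*=J_0-\delta^7p(x_0)\Gamma^*+O(\delta^9),\qquad J_0:=\mathbb E\min\{X^2,x_0^2\},\tag{5}$$

$$J(b)\le J^*+\delta^9\ \Longrightarrow\ \Gamma(b)\ge\Gamma^*-O(\delta^2).\tag{6}$$

*The constants depend only on $p,y_0,y_1,y_2$. This holds for both problems, and also for the modified problem restricted to symmetric policies.*

*Proof.* Write $h=\delta^6$, $a=b_0$ and $q_a(x)=(x_0^2-(x-a)^2)_+$. Let $g_b(x)$ be the maximum of $(1-(x-b_\ell)^2/(\delta r_\ell)^2)_+$ over the noisy labels available at $x$. Then $L_b=x_0^2-\max\{q_a,hg_b\}$, so

$$J(b)=J_0+\Delta(a)-\mathbb E(hg_b-q_a)_+(X),\qquad \Delta(a):=\mathbb E(q_0-q_a)(X).\tag{7}$$

We first bound $\Delta$ from below. Write $p(x)=\nu((|x|,\infty))$ almost everywhere, where $\nu$ is a positive measure on $(0,\infty)$. Then

$$\Delta(a)=\int\nu(dy)\int_{-y}^y(q_0-q_a)\,dx .$$

The inner integral is even in $a$. For $a\ge0$ its derivative is $q_0(y-a)-q_0(y+a)\ge0$. It equals $2ya^2$ when $y\le y_0$ and $|a|\le y_1-y_0$. Since $\nu((0,y_0])>0$, there is a constant $\kappa_0>0$ with

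$$\Delta(a)\ge\kappa_0\min\{|a|,\,y_1-y_0\}^2.\tag{8}$$

Next, $(hg_b-q_a)_+$ agrees with $hg_b\mathbf 1_{\{|x|>x_0\}}$ unless $\big||x|-x_0\big|\le|a|+h/y_1$. On this exceptional set the two functions differ by at most $h$, and $p\le p(y_0)$ there when $a$ and $h$ are small.

Because $\delta r_\ell<x_0$, only right labels contribute to $g_b$ on $x>x_0$, and only left labels contribute on $x<-x_0$. A change of variables therefore gives, for small $a$ and $h$,

$$\mathbb E(hg_b-q_a)_+(X)=h\delta p(x_0)\Gamma(b)+O\big(h(|a|+h)\big).\tag{9}$$

Taking $a=0$ in (7) and (9) shows that $J^*\le J_0$ and

$$J^*\le J_0-h\delta p(x_0)\Gamma^*+O(h^2).$$

In the modified problem, symmetric offsets suffice for these two bounds.

Conversely, suppose $J(b)\le J^*+h^{3/2}$. Then (7) gives $\Delta(a)\le2h$, and (8) gives $a=O(\sqrt h)$. By (7) and (9),

$$J(b)\ge J_0-h\delta p(x_0)\Gamma(b)-O(h^{3/2}).$$

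The last two displays imply (5) and (6). ∎

**Theorem 1.** *Fix a density satisfying Assumption 1, and use the codes of Assumption 2.*

*(a) If the density is uniform, the original and modified problems are polynomial.*

*(b) Otherwise the original problem is NP-hard. This holds even when all noisy channels have one common price, which is positive and below that of the perfect channel.*

*Proof.* (a) Let the support be $[-R,R]$. A set of length $l$ has second moment at least $l^3/12$ about any point, with equality for an interval about its midpoint. Hence

$$2RJ^*\ge\min\Big\{c_*l_*+\sum_\ell\Big(c_\ell l_\ell+\frac{\rho_\ell l_\ell^3}{12}\Big):\ l\ge0,\ \ l_*+\sum_\ell l_\ell=2R\Big\}.$$

This convex program is solved by $l_\ell=2\sqrt{(\tau-c_\ell)_+/\rho_\ell}$. Here $\tau$ is the largest number not exceeding $c_*$ for which $\sum_\ell l_\ell\le2R$.

Intervals of these lengths, placed side by side, attain the bound. In the modified problem $l_{i+}=l_{i-}$, so they can be placed symmetrically with the silent interval in the middle. Finally, $\tau\in[0,R^2]$ can be found by bisection. The lengths are $\frac12$-Hölder in $\tau$, and $J$ is Lipschitz in offsets from a bounded range, so polynomially many bits suffice.

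(b) Take a PARTITION instance $r_1,\dots,r_K$ with sum $A$. Use (4) with

$$\delta=\frac1{CA^3},$$

where $C$ is a large integer depending only on $p$. The implied constants below do not depend on $C$ or on the instance. For a set $S$ of indices, let $s=\sum_{i\in S}r_i$ and $d(S)=2s-A$.

We claim that a rational $x_0$ can be chosen so that

$$H(S)+H(S^c)\ \begin{cases}=\Gamma_A+O(\delta/C),& d(S)=0,\\[2pt] \le\Gamma_A-\eta\delta+O(\delta/C),& d(S)\ne0.\end{cases}\tag{10}$$

Here $\eta>0$ depends only on $p$, while $x_0$ and $\Gamma_A$ depend on the instance only through $A$.

*Case I: $p'<0$ at some positive point near which $p$ is $C^2$.* By continuity, we may take such a point $x_0$ to be rational. Lemma 4 applies with $y_1=x_0$ and with $y_0,y_2$ close to $x_0$. Put $\kappa=-p'(x_0)/p(x_0)>0$. On $[0,2A]$, the weight is $O(\delta)$-Lipschitz and

$$w(t)=1-\kappa\delta t+O(\delta^2A^2).$$

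By Lemma 3(a), every tiling of $[0,2s]$ has value $\frac43(s-\kappa\delta s^2)+O(\delta^2A^3)$. By Lemma 2, the same expression gives $H(S)$. Therefore

$$H(S)+H(S^c)=\frac{4A}3-\frac{2\kappa\delta}3\big(A^2+d(S)^2\big)+O(\delta^2A^3).$$

Since $d(S)$ is an integer and $\delta^2A^3=\delta/C$, this proves (10).

*Case II: there is no such point.* Then $p$ is a step function with bounded support and at least two positive levels. Let $(x_1,x_2)$ be its last step, so that $x_2$ is the rational endpoint of the support. Choose $x_1<y_0<y_1<y_2=x_2$, and put $x_0=x_2-\delta A$. Then $w=\mathbf 1_{[0,A]}$ almost everywhere.

If $2s\le A$, a tiling gives $H(S)=4s/3$. If $2s>A$, disjoint sets $E_i\subseteq[0,A]$ have $u\ge2s-A\ge1$, and (2) gives $H(S)\le 4s/3-1/(4A)$. This proves (10) with $\Gamma_A=4A/3$.

It remains to decide PARTITION. Fix $C$ so large that the error terms are small compared with $\eta\delta$, and take $\varepsilon=\delta^9$. All the data have polynomially many bits.

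For the design task, let $b$ be the output and put $S=\{i\ge1:b_i>0\}$. By (6),

$$H(S)+H(S^c)\ge\Gamma(b)\ge\Gamma^*-O(\delta^2).$$

If a partition exists, (10) forces $d(S)=0$. So it suffices to check this one set.

For the value task, also solve the instance with the two radii $A/2,A/2$ and the same $x_0$ and $\delta$. Call its value $J'$. The term $J_0$ cancels in the difference, so (5) and (10) give:

- $|J^*-J'|=O(\delta^8/C)$ if a partition exists;
- $J^*-J'\ge\delta^8\big(\eta p(x_0)-O(1/C)\big)$ otherwise.

Comparing the computed difference with a fixed rational multiple of $\delta^8$ decides the instance. ∎

**Remark 1.** The reduction uses only finitely many rational constants that depend on $p$, and it never evaluates $p$. The hardness is therefore unrelated to the cost of numerical integration.

### C. Modified Problem

The side channel removes the choice of sides, because each channel now serves both half-lines. The order of the channels on a half-line must still be chosen.

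**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose $p$ is continuous at a rational point $x_1>0$, $p''$ is bounded in a punctured neighborhood of $x_1$, and*

$$p'(x_1+)<p'(x_1-)<0 .$$

*Then the modified problem for this fixed density is NP-hard, with or without the restriction to symmetric policies.*

*Proof.* Take a PARTITION instance with sum $A$. Use its integers as radii, and add one radius $2A$, so that $s=3A$. Use (4) with $\delta=1/(CA^3)$ and $x_0=x_1-3A\delta$. Lemma 4 applies with fixed $y_0<y_1<x_1<y_2$ close to $x_1$.

On $[0,6A]$, the weight is $O(\delta)$-Lipschitz and

$$w(t)=1-\kappa_1\delta t-\kappa_2\delta(t-3A)_++O(\delta^2A^2),$$

where $\kappa_1=-p'(x_1-)/p(x_1)$ and $\kappa_2=(p'(x_1-)-p'(x_1+))/p(x_1)>0$. By Lemma 3, every tiling of $[0,6A]$ has value

$$W_A+\kappa_2\delta\,k(3A)+O(\delta/C),\tag{11}$$

where $W_A$ depends on the instance only through $A$.

The large tile is centered at $3A$ exactly when the radii to its left sum to $A/2$. In that case $k(3A)=A^2/3$. In every other tiling, $k(3A)\le A^2/3-1/12$.

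Take $C$ large and $\varepsilon=\delta^9$. If $b$ solves the design task, (6) gives $W(\xi^+)\ge H-O(\delta^2)$. By Lemma 2, the tiling in the order of $\xi^+$ has value at least $H-O(\delta/C)$. If a partition exists, (11) shows that the labels preceding the large one form such a partition.

For the value task, compare with the instance with radii $A/2,A/2,2A$. By Lemma 2 and (11), the two values of $\Gamma^*=2H$ differ by $O(\delta/C)$ if a partition exists. Otherwise they differ by at least $\kappa_2\delta/6-O(\delta/C)$. We conclude from (5) as in Theorem 1. ∎

*Example.* For every $\mu>0$ and every rational $x_1>0$, Theorem 2 applies to the log-concave density

$$p(x)\propto\exp\big(-|x|-\mu(|x|-x_1)_+\big).$$

As $\mu\to0$, these densities converge in total variation to the Laplace density used in [1].

### D. Free Channels and Approximation

Theorems 1 and 2 use exponentially large SNRs and exponentially small $\varepsilon$. Neither is needed when the density is part of the input, and prices are not needed either.

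**Theorem 3.** *Let Assumption 2 hold, and let the input include an even, piecewise linear density supported on $[-1,1]$, with rational data. Then the original and modified problems are strongly NP-hard: they remain NP-hard when all numbers, including $1/\varepsilon$, are written in unary. This holds under all of the following restrictions together:*

- *the density is concave on $[-1,1]$, and its maximum there is at most $1.01$ times its minimum;*
- *the noisy channels are free and have integer SNRs;*
- *there is no perfect channel.*

*For the modified problem, it also holds under the restriction to symmetric policies.*

*Proof.* Take a 3-PARTITION instance. After doubling all the numbers, we may assume $a_i\ge2$. We work on $[-R,R]$ and rescale at the end. Define

$$R=1+6mB,\qquad z_j=1+(6j-4)B\quad(1\le j\le m),$$

$$\varphi(x)=\sum_{j=1}^m(|x|-z_j)_+,\qquad \theta=\frac1{216m^2R^5},\qquad p=\frac{1-\theta\varphi}{Z}\ \text{ on }[-R,R],$$

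where $Z\le2R$ normalizes $p$. The function $\varphi$ is convex, satisfies $\varphi\le mR$, and has integral $M:=\int_{-R}^R\varphi\le mR^2$. In particular, $p$ has the required shape.

A channel *of radius $r$* is a free channel with SNR $r^2-1$. Silence has radius $1$. We use the following channels.

- In the modified problem: $m$ channels of radius $2B$, and one of radius $a_i$ for each $i$.
- In the original problem: $2m$ channels of radius $2B$, $m$ of radius $B$, and one of radius $a_i$ for each $i$.

In both cases the radii of the labels sum to $R$, and

$$L_b(x)=\min_{\ell:\,x\in D_\ell}\frac{(x-b_\ell)^2}{r_\ell^2}.$$

Regard $b$ as a placement, and put $F(b)=ZJ(b)=\int_{-R}^R(1-\theta\varphi)L_b$.

*Step 1: the cost of a tiling.* Call a tiling of $[-R,R]$ *admissible* if $I_\ell\subseteq D_\ell$ for all $\ell$. For such a tiling, $L_b=1-\max_\ell\psi_\ell$ on $[-R,R]$. Lemma 3 gives

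$$F(b)=\frac{2R}3-\theta\Big(\frac M3+\sum_{j=1}^m\big[k(z_j)+k(-z_j)\big]\Big).$$

Call an admissible tiling *aligned* if a tile of radius $2B$ is centered at each of the points $\pm z_j$. An aligned tiling has

$$F(b)=F_0:=\frac{2R}3-\frac{\theta(M+2mB^2)}3 .$$

By Lemma 3(c), every other admissible tiling has $F(b)\ge F_0+\theta/12$.

*Step 2: aligned tilings correspond to 3-partitions.* The tiles centered at $\pm z_j$ leave the gap $[-1,1]$ and $2m$ gaps of length $2B$. Only the silent tile fits in $[-1,1]$.

In the modified problem, the $m$ positive gaps must be filled by the tiles of radii $a_i$. In the original problem, the tiles of radius $B$ occupy $m$ gaps, and the tiles of radii $a_i$ must fill the other $m$. Hence an aligned tiling exists exactly when a 3-partition exists. In the modified problem it can then be chosen symmetric.

*Step 3: rounding arbitrary offsets.* Let $b^\circ$ be the tiling of $[-R,R]$ in the order of $b$. We show that

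$$F(b)<F_0+\theta/24\ \Longrightarrow\ b^\circ\text{ is aligned}.\tag{12}$$

Let $E_\ell$ be the set of $x\in[-R,R]$ at which $L_b(x)\le1$ and label $\ell$ attains the minimum, with ties broken by index. Then $E_\ell\subseteq I_\ell\cap D_\ell$. With $u=2R-\sum_\ell|E_\ell|$, Lemma 1, translated by $R$, gives

$$\int_{-R}^RL_b\ \ge\ 2R-\sum_\ell\int_{E_\ell}\psi_\ell\ \ge\ \frac{2R}3+\frac{u^2}{4R}.\tag{13}$$

If $u\ge1/2$, then

$$F(b)\ge(1-\theta mR)\Big(\frac{2R}3+\frac1{16R}\Big)\ge\frac{2R}3+\frac1{32R}>F_0+\frac\theta{24}.$$

So the hypothesis of (12) implies $u<1/2$, and Lemma 1 gives $|b_\ell-b_\ell^\circ|\le u$.

Each $I_\ell$ extends beyond $D_\ell$ by at most $u$. The corresponding tile of $b^\circ$ therefore extends beyond $D_\ell$ by at most $2u<1$. Its endpoints are integers, so $b^\circ$ is admissible.

Since every radius is at least $1$, we have $\sqrt{L_b}\le\sqrt{L_{b^\circ}}+u$. Also $L_{b^\circ}\le1$ on $[-R,R]$, so $L_b\le L_{b^\circ}+3u$ there. Together with (13), this gives

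$$F(b)\ge F(b^\circ)+\frac{u^2}{4R}-3u\theta M\ge F(b^\circ)-9R\theta^2M^2\ge F(b^\circ)-\frac\theta{24}.$$

Thus $F(b^\circ)<F_0+\theta/12$, and Step 1 proves (12).

*Step 4: deciding the instance.* If a 3-partition exists, then $ZJ^*\le F_0$. Otherwise $ZJ^*\ge F_0+\theta/24$. The numbers $Z$ and $F_0$ are explicit rationals, so the value task with accuracy $\theta/(200R)$ decides the instance. By (12), the design task with this accuracy also decides it, by sorting the offsets. Step 2 shows that both arguments remain valid for symmetric policies in the modified problem.

Rescaling the source to $[-1,1]$ divides all costs by $R^2$. We therefore take $\varepsilon=\theta/(200R^3)$. All numerators and denominators in the instance are bounded by a polynomial in $m$ and $B$. ∎

Constant accuracy, on the other hand, is attainable for any number of channels.

**Proposition 1.** *For rational piecewise linear densities on $[-1,1]$, with arbitrary rational prices and SNRs, both tasks for both problems can be solved in time $2^{O(1/\varepsilon)}$ times a polynomial in the input size.*

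*Proof.* Let $N=\lceil4/\varepsilon\rceil$. Divide $[-1,1]$ into $2N$ equal intervals, and let $X'$ be the midpoint of the interval containing $X$. Then $X'$ and $X$ have the same sign almost surely.

Offsets may be restricted to $[-1,1]$. For such offsets, $L_b$ is $4$-Lipschitz on each of $[-1,0)$ and $(0,1]$. Hence $|\mathbb EL_b(X)-\mathbb EL_b(X')|\le2/N$, and it suffices to solve the problem for $X'$ exactly.

List the labels, together with $*$, in any order. For a set $Q$ of atoms of $X'$, let $\Phi_j(Q)$ be the least cost of assigning $Q$ to the first $j$ entries. Then

$$\Phi_j(Q)=\min_{Q'\subseteq Q}\big[\Phi_{j-1}(Q\setminus Q')+\operatorname{cost}_j(Q')\big].$$

Here $\operatorname{cost}_j(Q')$ is the corresponding term of (1), and it is infinite if $Q'$ violates the domain constraint. The recursion takes $O((K+1)3^{2N})$ steps. The conditional means of the optimal regions give the offsets. ∎

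## V. The Problem with Hard Constraint

In [1], the hard-constrained problem is solved by a dynamic program whose state records the remaining budgets. With $K$ channels the number of states can be exponential. Theorem 3 gives a separate obstruction, which applies to a single state.

**Corollary 1.** *For the densities and codes of Theorem 3, the hard-constrained problem is strongly NP-hard, with or without the side channel, already for $T=1$, $N_1=\dots=N_K=1$ and $N_*=0$. For any horizon, the same holds for evaluating the last stage of the dynamic program at a state where the perfect channel is exhausted and all noisy channels remain available.*

*Proof.* In both situations one decision remains. Every noisy channel may be used at no charge, and the perfect channel is unavailable. This is the problem of Theorem 3. ∎

## VI. Conclusions

Unless P = NP, the explicit solutions for one noisy channel with affine coding have no general polynomial-time extension to many channels. Without a side channel, the uniform source is the only tractable one under Assumption 1. With the sign side channel, hardness persists for fixed log-concave sources arbitrarily close to the Laplace source. When the density is part of the input, there is no fully polynomial approximation scheme in either setting.

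These bounds concern a growing number of channels and do not apply to fixed $K$. Two questions remain open. One is the complexity of the modified problem for the exact Laplace and Gaussian densities. The other is whether the original problem for these two sources can be solved in time polynomial in the input size and $1/\varepsilon$.

## References

[1] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," *Proc. American Control Conference*, 2016; arXiv:1510.00059.

[2] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," extended version, arXiv:1804.02609, 2018.

[3] X. Gao, E. Akyol, and T. Başar, "Optimal communication scheduling and remote estimation over an additive noise channel," *Automatica*, 2018; arXiv:1610.05471.

[4] O. C. Imer and T. Başar, "Optimal estimation with limited measurements," *Int. J. Systems, Control and Communications*, 2010.

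[5] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Automatic Control*, 2011.

[6] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Automatic Control*, 2013.

[7] M. Dutta, R. Singh, and S. Bhatnagar, "Optimal scheduling for remote state estimation over hybrid channels," arXiv:2607.16950, 2026.

[8] C. H. Papadimitriou and J. N. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control and Optimization*, 1986.

[9] M. R. Garey, D. S. Johnson, and H. S. Witsenhausen, "The complexity of the generalized Lloyd–Max problem," *IEEE Trans. Information Theory*, 1982.

[10] E. Koyuncu and H. Jafarkhani, "On the minimum average distortion of quantizers with index-dependent distortion measures," *IEEE Trans. Signal Processing*, 2017.

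[11] J. Guo, P. Walk, and H. Jafarkhani, "Quantizers with parameterized distortion measures," arXiv:1811.02554, 2018.

[12] X. Wu, "Optimal quantization by matrix searching," *J. Algorithms*, 1991.

[13] N. G. Hall and M. E. Posner, "Earliness-tardiness scheduling problems, I: Weighted deviation of completion times about a common due date," *Operations Research*, 1991.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
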